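\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\GR}{\textsc{Greedy}}
\newcommand{\AU}{\textsc{Assign-U}}
\newcommand{\CS}{\textsc{CheapestSlot}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}{0.95\textwidth}#1\end{minipage}}\end{center}}

\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\bf A short proof of the tight bounds for online scheduling with favorite machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{favorite machine} model, jobs are allocated online to $m$ unrelated machines, and every job attains its minimum processing time on at least $f$ of them. Chen, Penna and Xu showed that, for the makespan, the greedy algorithm has competitive ratio $\frac{m+f-1}{f}$ and the optimal competitive ratio is $\Theta(1+\log\frac mf)$.

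We give a short, self-contained proof of both statements for all $1\le f\le m$. The greedy bound comes from counting how often a family of intervals covers each point in time. The logarithmic upper bound comes from one comparison between time slots; its algorithm knows $m$ and $f$, but needs no estimate of the optimum and no doubling. The matching lower bound discards one machine at a time, and also holds for randomized algorithms.
\end{abstract}

\section{Introduction}

In online scheduling on \emph{unrelated} machines, jobs are presented one at a time, each with its own processing time on each of $m$ machines. A job has to be placed before the next one is seen, and the aim is to keep the largest load, the \emph{makespan}, small. The quality of an algorithm is its \emph{competitive ratio}, the worst-case ratio between its makespan and the optimal one.

The best possible ratio is $\Theta(\log m)$ on unrelated machines, while it is below $2$ on identical machines. \citet{CPX} connected these two extremes by requiring each job to have at least $f$ \emph{favorite} machines, that is, machines on which its processing time is smallest. They determined how the ratio of the greedy algorithm and the order of the optimal ratio depend on $f$. This note gives a simpler proof of their result.

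\subsection{Our contributions and connections with prior work}

We prove the following statement, which contains Theorems~3, 5, 6 and~8 of \citet{CPX}, that is, all their theorems on the general model. We do not treat their symmetric special case.

\begin{main}
For all integers $1\le f\le m$, the following hold for $f$-favorite machines.
\begin{enumerate}
\item With any deterministic tie-breaking rule, \GR{} has competitive ratio exactly $\frac{m+f-1}{f}$ (Theorems~\ref{thm:gub} and~\ref{thm:glb}).
\item No online algorithm, deterministic or randomized, has a ratio below $1+\frac12\lfloor\log_2\frac mf\rfloor$ (Theorem~\ref{thm:lb}).
\item A deterministic online algorithm that knows $m$ and $f$ has ratio at most $9+4\ln\frac mf$ (Theorem~\ref{thm:ub}). With the same knowledge, algorithm \AU{} of \citet{AAFPW}, combined with doubling, has ratio $\mathcal O(1+\log\frac mf)$ (Corollary~\ref{cor:au}).
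\end{enumerate}
\end{main}

Apart from elementary calculus, the only result used without proof is the triangle inequality for the $\ell_q$ norm.

\paragraph{Relations with the original proof.}
The proof of \citet{CPX} is the only earlier one we know for general $f$. Its four parts change as follows.

\smallskip\noindent
\emph{Upper bound for \GR.} The original maintains an invariant on the $f$ largest loads, by an induction with nested cases, and then optimizes a ratio. We observe instead that the last $p_j$ time units of the jobs, where $p_j$ is the minimum processing time of job $j$, cover an initial interval $f$ times. Adding up lengths gives the bound.

\smallskip\noindent
\emph{Lower bound for \GR.} The original instance has groups of machines, two batches of jobs per group and a tuned slowdown factor. It takes $m$ divisible by $f$ and fixes the tie-breaking rule. We slide a window of $f$ favorites along the machines, one job per step, and need neither assumption. Both instances end with the example of \citet{Graham}.

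\smallskip\noindent
\emph{General lower bound.} The original repeatedly partitions the machines into groups of size $f$ and halves each group. This takes an averaging lemma with two cases and, as written, an even $f$. Since a job may have more than $f$ favorites, groups are unnecessary: the nested-set construction of \citet{ANR}, stopped when $f$ machines remain, is enough.

\smallskip\noindent
\emph{General upper bound.} The original has three ingredients: a potential that couples online and optimal loads, a case analysis for the last job, and a doubling scheme. We replace the first two by two applications of a single inequality, \eqref{eq:slot} below. A scale-invariant rule removes the third. Doubling appears only in Corollary~\ref{cor:au}, which recovers the statement about \AU{} and is not needed to determine the optimal ratio.

\subsection{Related work}

\noindent
\emph{Identical machines.} \citet{Graham} proved the tight bound $2-\frac1m$ for \GR{} by a volume argument. Our covering argument extends his.

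\smallskip\noindent
\emph{Restricted assignment.} \citet{ANR} gave a deterministic lower bound based on halving and a randomized, harmonic one based on nested sets. \citet{CPX} adapt the former, and we adapt the latter.

\smallskip\noindent
\emph{Unrelated machines.} \AU{} and its doubling scheme are due to \citet{AAFPW}. The rule in Theorem~\ref{thm:ub} greedily minimizes the $\ell_q$ norm of the loads. It was analyzed by \citet{AAGKKV} and more sharply by \citet{Car}, and its use for the makespan with $q\approx\log m$ is well known.

Part~(ii) of our Lemma~\ref{lem:slot} is a known telescoping argument. It appears, followed by the same use of the triangle inequality, in \citet[Theorem~1.2]{KMS}, and for exponential-type penalties in \citet[Lemma~2.6]{CIS}. On its own it gives $\mathcal O(\log m)$ for the makespan, and we claim no simplification of that bound. The step from $m$ to $m/f$ is part~(i), a version of Claim~10 of \citet{CPX}. What we add is that it holds for every strictly increasing price and follows from the same inequality as part~(ii).

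\section{Model and preliminary definitions}

\paragraph{The favorite machines setting.}
Jobs $1,\dots,n$ arrive in this order, and each is allocated on arrival, irrevocably, to one of $m$ machines. Job $j$ takes time $p_{ji}>0$ on machine $i$. Put $p_j=\min_i p_{ji}$ and $F_j=\{i: p_{ji}=p_j\}$. The machines in $F_j$ are the \emph{favorites} of $j$, and we assume $|F_j|\ge f$ for all $j$.

\paragraph{Further notation.}
For the algorithm under discussion, $l_i(j)$ is the load of machine $i$ after $j$ jobs, $L_i=l_i(n)$ is its final load, and $C=\max_i L_i$ is the makespan. The optimal makespan $\Copt$ satisfies
\begin{equation}\label{eq:opt}
\max_j p_j\le\Copt \qquad\text{and}\qquad \sum_j p_j\le m\,\Copt\,.
\end{equation}
The competitive ratio is the supremum of $C/\Copt$ over all job sequences. For a randomized algorithm, $C$ is replaced by its expectation on the fixed sequence.

We let each machine run its jobs back to back from time $0$, in order of arrival. If job $j$ goes to machine $i$, it occupies the \emph{slot} $[l_i(j-1),c_j)$, where $c_j=l_i(j-1)+p_{ji}$ is its completion time. The \emph{tail} of job $j$ is the interval $[c_j-p_j,c_j)$. It lies inside the slot and has length $p_j$ whichever machine is used.

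\section{The favorite machine model}

We first determine the ratio of \GR{}, and then prove the general lower and upper bounds. The three subsections are independent of one another.

\subsection{Greedy Algorithm}

\block{Algorithm \GR: Put job $j$ on a machine $i$ that minimizes $l_i(j-1)+p_{ji}$.}

\begin{theorem}\label{thm:gub}
On every job sequence, \GR{} satisfies $C\le\frac{m+f-1}{f}\,\Copt$.
\end{theorem}

\begin{proof}
When a job $j$ arrives, each of its favorites has load at least $c_j-p_j$, since otherwise $j$ would finish earlier there.

Let $k$ be a job with $c_k=C$, and fix $t\in[0,C-p_k)$. At least $f$ machines have load above $t$ when $k$ arrives. Consider the first $f$ jobs that lift a machine from load at most $t$ to load above $t$; they all precede $k$. When such a job $j$ arrives, fewer than $f$ machines are above $t$, so one of its favorites has load at most $t$. Hence $c_j-p_j\le t<c_j$.

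Thus the tails of the jobs before $k$ cover every point of $[0,C-p_k)$ at least $f$ times. Adding up lengths and using \eqref{eq:opt},
\[
f\,(C-p_k)\le\sum_{j<k}p_j\le m\,\Copt-p_k\,.
\]
Therefore $fC\le m\,\Copt+(f-1)p_k\le(m+f-1)\,\Copt$.
\end{proof}

\begin{theorem}\label{thm:glb}
With any deterministic tie-breaking rule, \GR{} has competitive ratio at least $\frac{m+f-1}{f}$.
\end{theorem}

\begin{proof}
Call the machines $0,\dots,m-1$ and fix $0<\epsilon<1$. Every processing time not specified below is $m+1$. \GR{} never chooses such a time, because each job will be able to finish by time $m$.

\smallskip\noindent
\textbf{Phase 1.} For $i=f,\dots,m-1$ we release a job $J_i$ that lands on machine $i$ and gives it load $\lfloor i/f\rfloor$. The jobs with $i<2f$ take time $1$ everywhere. They go to distinct machines, and we choose the names of the machines accordingly. For $i\ge2f$, job $J_i$ takes time $1+\epsilon$ on machines $i-f,\dots,i-1$ and time $\lfloor i/f\rfloor\ge2$ on machine $i$. Its $f$ favorites have load at least $\lfloor i/f\rfloor-1$, so it goes to the empty machine $i$.

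\smallskip\noindent
\textbf{Phase 2.} Let $S$ consist of the last $f$ machines. Their total load is $m-f$: the window $0,\dots,f-1$ has load $0$, and each shift of the window by one machine adds $1$. So the gaps between their loads and $h=\frac{m-1}{f}$ sum to $f-1$, and each gap is a nonnegative multiple of $\frac1f$. Release $f(f-1)$ jobs that take time $\frac1f$ on $S$. Each goes to a least loaded machine of $S$, so they fill the gaps exactly. A last job, taking time $1$ on $S$, finishes at $h+1=\frac{m+f-1}{f}$.

\smallskip
Offline, put $J_i$ on machine $i-f$. This leaves $S$ free for Phase~2, whose jobs fit with load $1$ per machine. Hence $\Copt\le1+\epsilon$, and we let $\epsilon\to0$.
\end{proof}

\subsection{A general lower bound}

The construction is the harmonic one of \citet{ANR}, stopped early.

\begin{theorem}\label{thm:lb}
The competitive ratio of any deterministic or randomized online algorithm is at least
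\[
1+\sum_{k=f+1}^{m}\frac1k\ \ge\ 1+\frac12\Big\lfloor\log_2\frac mf\Big\rfloor .
\]
\end{theorem}

\begin{proof}
We release $m$ jobs, each taking time $1$ on its favorites and $m+1$ elsewhere. We may assume that the algorithm uses only favorites, since doing so costs at most $m$ and any other choice costs at least $m+1$.

Let $S$ initially contain all machines. While $|S|>f$, release a job with favorite set $S$, and then remove from $S$ a machine of least expected load. Finish with $f$ jobs whose favorite set is the remaining $S$. This sequence depends on the algorithm, but not on the outcomes of its random choices.

We have $\Copt=1$: put each of the first $m-f$ jobs on the machine removed right after it, and the last $f$ jobs on the $f$ remaining machines. Online, each job raises the average expected load of $S$ by $1/|S|$, and no removal lowers this average. It therefore ends at $1+\sum_{k=f+1}^m\frac1k$ or more, and the expected makespan is at least as large. For the displayed inequality, use $\sum_{k=r+1}^{2r}\frac1k\ge\frac12$ with $r=f,2f,4f,\dots$
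\end{proof}

\subsection{General upper bound (no doubling is needed)}

Let $w\colon[0,\infty)\to[0,\infty)$ be continuous and strictly increasing. The \emph{price} of a time interval is the integral of $w$ over it. Of two intervals of the same positive length, the later one is strictly more expensive.

\block{Algorithm \CS: Put job $j$ on a machine $i$ for which the slot $[l_i(j-1),\,l_i(j-1)+p_{ji})$ has the lowest price. We say that $j$ \emph{pays} this price.}

For $w(t)=qt^{q-1}$, this rule minimizes the increase of $\sum_i l_i^q$.

\begin{theorem}\label{thm:ub}
With $w(t)=qt^{q-1}$ and $q=2+\ln\frac mf$, \CS{} has competitive ratio at most $9+4\ln\frac mf$.
\end{theorem}

The proof rests on the following lemma. It says that $f$ machines come close to the makespan, and that the total price of the schedule is small.

\begin{lemma}\label{lem:slot}
For every $w$ as above and every $\Lambda\ge\Copt$, the final loads of \CS{} satisfy:
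\begin{enumerate}
\item[(i)] $L_i\ge C-\Lambda$ for at least $f$ machines $i$;
\item[(ii)] $\displaystyle\sum_i\int_0^{L_i}w\ \le\ \sum_i\int_{L_i}^{L_i+\Lambda}w$.
\end{enumerate}
\end{lemma}

\begin{proof}
On machine $i$, job $j$ was offered a slot of length $p_{ji}$ starting no later than $L_i$. Hence
\begin{equation}\label{eq:slot}
\text{job $j$ pays at most }\int_x^{x+p_{ji}}w\qquad\text{for every machine $i$ and every $x\ge L_i$.}
\end{equation}

(i) A job $j$ with $c_j=C$ pays at least the price of its tail $[C-p_j,C)$. For $i\in F_j$, the interval $[L_i,L_i+p_j)$ has the same length and, by \eqref{eq:slot}, is no cheaper. So it starts no earlier: $L_i\ge C-p_j\ge C-\Lambda$.

(ii) The left-hand side is the total paid by all jobs. Run an optimal schedule after the online one, starting machine $i$ at time $L_i$. Its slots on machine $i$ are disjoint and lie in $[L_i,L_i+\Lambda)$. By \eqref{eq:slot}, every job pays at most the price of its slot in this second schedule.
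\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Take $\Lambda=\Copt$ and write $\|L\|_q=(\sum_iL_i^q)^{1/q}$. Part~(ii) reads $2\sum_iL_i^q\le\sum_i(L_i+\Lambda)^q$, so the triangle inequality gives $2^{1/q}\|L\|_q\le\|L\|_q+m^{1/q}\Lambda$. Together with part~(i),
\[
f^{1/q}\,(C-\Lambda)\ \le\ \|L\|_q\ \le\ \frac{m^{1/q}\Lambda}{2^{1/q}-1}\ \le\ \frac{q}{\ln2}\,m^{1/q}\Lambda\,.
\]
Since $(m/f)^{1/q}\le e<4\ln 2$, we get $C/\Lambda\le1+4q=9+4\ln\frac mf$.
\end{proof}

Theorems~\ref{thm:lb} and~\ref{thm:ub} show that the optimal competitive ratio is $\Theta(1+\log\frac mf)$.

\paragraph{Algorithm \AU.}
Given a base $a>1$ and an estimate $\Lambda$ of the optimum, \AU{} minimizes the increase of $\sum_i a^{l_i/\Lambda}$. This is \CS{} with $w$ the derivative of $a^{t/\Lambda}$, so Lemma~\ref{lem:slot} applies to it as well. For $a=1+1/\gamma$, the bound below is exactly the one obtained by \citet{CPX}.

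\begin{corollary}\label{cor:au}
Fix $1<a<2$ and let $\rho=1+\log_a\frac{m}{(2-a)f}$. If $\Lambda\ge\Copt$, then \AU{} has makespan at most $\rho\Lambda$. If only $m$ and $f$ are known, \AU{} with doubling is $4\rho$-competitive.
\end{corollary}

\begin{proof}
Put $\Phi=\sum_i a^{L_i/\Lambda}$. Part~(ii) reads $\Phi-m\le(a-1)\Phi$. With part~(i), this gives $f a^{C/\Lambda-1}\le\Phi\le\frac{m}{2-a}$, that is, $C\le\rho\Lambda$.

For doubling, start with $\Lambda=p_1\le\Copt$. Whenever the current job would push a load counter above $\rho\Lambda$, double $\Lambda$, reset all counters to zero, and try the job again. Apply the first statement to the jobs since the last reset, including the current one: it shows that doubling occurs only while $\Lambda<\Copt$. So the last estimate is below $2\Copt$, and all estimates sum to less than $4\Copt$. Each estimate $\Lambda$ contributes at most $\rho\Lambda$ to any machine.
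\end{proof}

\section{Conclusion and open questions}

Both upper bounds use the favorites through one fact: a job can finish at the makespan $C$ only if $f$ machines reach load $C-p_j$. For \GR{}, the tails of the earlier jobs must cover everything below that level $f$ times, which gives $\frac{m+f-1}{f}$. For the $\ell_q$ rule, these machines contribute a factor $f^{1/q}$ to the norm, which turns $\log m$ into $\log\frac mf$.

As $m/f\to\infty$, Theorems~\ref{thm:lb} and~\ref{thm:ub} place the optimal ratio between $(1-o(1))\ln\frac mf$ and $(4+o(1))\ln\frac mf$. We do not determine the leading constant, or whether randomization improves it.

\end{document}
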